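\documentclass[12pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amssymb,mathtools,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\cg}{\mathcal G}
\newcommand{\ch}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\fm}{\mathfrak m}
\newcommand{\F}{\mathbb F}
\newcommand{\D}{\mathbb D}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Almost every colored Gaussian path and cycle is determined by its determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
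G\"obel and Misra asked when the concentration matrices of two colored graphs have the same determinant, and conjectured a list of all such pairs of paths. We show that the list is incomplete, but that coincidences are rare. If a path or a cycle is colored independently from fixed finite palettes, not both trivial, then with probability tending to one no other colored graph has the same determinant. We deduce this from a theorem about a single numerical matrix: almost every path or cycle with vertex weights in $\{0,1/3\}$, or with edge weights in $\{1,3\}$, is determined among such weightings by its eigenvalues. Here $3$ can be replaced by any transcendental number, or by any rational number whose numerator has an odd prime factor. The proof reads the coloring from non-archimedean expansions of a few eigenvalues.
\end{abstract}

\maketitle

\section{Introduction}

A Gaussian graphical model consists of the normal distributions whose concentration matrix vanishes at the non-edges of a graph. H{\o}jsgaard and Lauritzen \cite{HL} added equalities among the remaining entries, recorded by coloring the vertices and edges. A colored graph $\cg$ thus has a concentration matrix $K_\cg$ with one variable for each color. The polynomial $\det K_\cg$ gives the normalizing constant of the model, and with it the distribution of the sufficient statistics.

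Sturmfels and Uhler \cite{SU} found that colors create linear relations among the covariances. Davies and Marigliano \cite{DM} conjectured that on a cycle every binomial relation of this kind comes from a symmetry. G\"obel and Misra \cite{GM} disproved this, using two families of non-isomorphic colored paths with equal determinants. They conjectured that there are no other such paths \cite[Conjecture 5.3]{GM}, and asked for which colored graphs the determinants agree \cite[Problem 5.4]{GM}.

The conjecture fails already on eight vertices (Example \ref{ex:eight}). For cycles the question is a relative of the problem of describing the words in $2\times2$ matrices that have equal traces, which goes back to Horowitz \cite{Ho}; see \cite[Section 3]{BL}. Our first theorem answers the question for almost all colored paths and cycles.

\begin{theorem}\label{thm:main}
Fix probability distributions on a finite set of vertex colors and on a finite set of edge colors, not both concentrated on one color. Obtain $\cg$ by coloring the vertices and edges of the path or the cycle on $n$ vertices independently. With probability tending to $1$ as $n\to\infty$, every colored graph $\ch$ with $\det K_\ch=\det K_\cg$ is isomorphic to $\cg$.
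\end{theorem}

In particular, with $q$ vertex colors and $q'$ edge colors, where $qq'\ge2$, the colored $n$-cycles have $(1+o(1))(qq')^n/2n$ different determinants.

For two colors we prove much more: the eigenvalues of one matrix with fixed numerical entries suffice. Call $\eps\in\mathbb C$ \emph{admissible} if $\mathbb Q(\eps)$ has a non-archimedean absolute value with $0<|\eps|<1$ and $|2|=1$. All transcendental numbers are admissible, and so are all nonzero rational numbers whose numerator has an odd prime factor.

\begin{theorem}\label{thm:spectrum}
Fix $0<\rho<1$ and an admissible $\eps$. Weight the path or the cycle on $n$ vertices in one of the following ways.
\begin{enumerate}
\item[(V)] Edges have weight $1$. Vertices independently have weight $0$ with probability $\rho$, and weight $-1/\eps$ otherwise.
\item[(E)] Vertices have weight $0$. Edges independently have weight $1$ with probability $\rho$, and weight $\eps$ otherwise.
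\end{enumerate}
Let $K$ be the symmetric matrix of weights. With probability tending to $1$ as $n\to\infty$, every weighting of the same type with the same eigenvalues, counted with multiplicity, is the image of the given one under a symmetry of the path or cycle.
\end{theorem}

Case (V) is the Schr\"odinger operator with a random Bernoulli potential. A general Jacobi matrix is recovered from two spectra \cite{Hoch}, whereas here one is almost always enough. In contrast, almost no tree is determined by its spectrum \cite{Sch}.

The closest earlier work we know is that of Acharya, Das, Milenkovic, Orlitsky and Pan \cite{A+}, who reconstruct a string from the compositions of its substrings. We borrow three ideas from them: the interleaving construction, the reduction to two colors, and the use of a random walk to show that a two-sided decoding is rarely ambiguous. Their data consist of all substring compositions, while in Theorem \ref{thm:spectrum} we have only $n$ numbers.

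The paper proceeds as follows. Section \ref{sec:prelim} gives the counterexample and sets up transfer matrices. Section \ref{sec:block} attaches an eigenvalue to each long monochromatic block. This is a non-archimedean form of Anderson localization, in which successive digits of the eigenvalue see blocks further and further away. Section \ref{sec:windows} shows that these digits nearly determine the surrounding coloring. Section \ref{sec:proofs} proves the two theorems and applies them to linear binomials, and Section \ref{sec:open} lists open problems.

\section{Preliminaries}\label{sec:prelim}

\textbf{Colored graphs}: Vertex colors and edge colors are two disjoint sets of variables. The matrix $K_\cg$ has the vertex colors on the diagonal, the edge colors at the edges, and zeros elsewhere. Isomorphisms preserve every color. Adding the same variable to all vertex colors shows that $\det K_\cg$ determines $\tr K_\cg^m$ for all $m$.

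The following construction is the interleaving of \cite{A+}; compare the composition of ribbons in \cite{BTW}.

\begin{proposition}\label{prop:interleave}
Let $W$ be a colored path. Join copies of $W$ and vertices of colors $z_1,\dots,z_k$ into the path $Wz_1W\cdots z_kW$, using edges of one color $e$. The determinant of this path does not change when all copies of $W$ are reflected.
\end{proposition}

\begin{proof}
Let $d=\det K_W$, let $d'$ and $d''$ be the determinants of $W$ without its first and without its last vertex, and let $p$ be the product of its edge colors. The Schur complement of the copies of $W$ is tridiagonal, with diagonal entries $z_i-e^2(d'+d'')/d$ and off-diagonal entries $\pm e^2p/d$. Reflecting $W$ only exchanges $d'$ and $d''$.
\end{proof}

\begin{example}\label{ex:eight}
Take one edge color, $W=ab$ and $(z_1,z_2)=(a,b)$. The paths $abaabbab$ and $baababba$ have the same determinant. They are not isomorphic and their vertex colors do not alternate, so they contradict both \cite[Conjecture 5.3]{GM} and \cite[Lemma 4.9]{GM}.
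\end{example}

\textbf{Blocks and transfer matrices}: From now until the end of Section \ref{subsec:two} we work in the setting of Theorem \ref{thm:spectrum}. The \emph{sites} are the vertices in case (V) and the edges in case (E). A site of weight $-1/\eps$, respectively $\eps$, is a \emph{separator}. Deleting the separators leaves uniform paths, called \emph{blocks}. In case (V) we count an empty block between two adjacent separators, and beyond a separator that ends a path.

The \emph{size} of a block is one more than its number of vertices. The least size is $g_0=1$ in case (V) and $g_0=2$ in case (E). The blocks following a separator have independent sizes, equal to $g$ with probability $(1-\rho)\rho^{g-g_0}$, until the sites run out.

Define polynomials $[g]$ in $y$ by $[0]=0$, $[1]=1$ and $[g+1]=y[g]-[g-1]$. Put
\[
A=\begin{pmatrix}y&-1\\1&0\end{pmatrix},\qquad
C=\begin{pmatrix}1+\eps y&-\eps\\ \eps&0\end{pmatrix}\text{ in case (V)},\qquad
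C=\begin{pmatrix}1&0\\0&\eps^2\end{pmatrix}\text{ in case (E)}.
\]
In both cases $\det C=\eps^2$, and $C$ is $\operatorname{diag}(1,0)$ modulo $\eps$. Moreover
\[
A^{g-1}=\begin{pmatrix}[g]&-[g-1]\\ [g-1]&-[g-2]\end{pmatrix}.
\]
Let $P$ be a weighting with $k\ge1$ separators and block sizes $g_1,\dots,g_s$. Let $\chi_P(y)$ be $\det(yI-K)$, multiplied by $\eps^k$ in case (V). The three-term recurrence for tridiagonal determinants gives
\begin{equation}\label{eq:transfer}
\chi_P=\begin{cases}
e_1^{T}A^{g_1-1}CA^{g_2-1}\cdots CA^{g_s-1}e_1&\text{for a path},\\
\tr\big(A^{g_1-1}C\cdots A^{g_s-1}C\big)-2\eps^k&\text{for a cycle}.
\end{cases}
\end{equation}
The number $k$ can be read from $\tr K$ or $\tr K^2$. Hence weightings with the same eigenvalues have the same $k$, the same polynomial $\chi$, and the same probability.

\textbf{Valuations}: Embed $\mathbb Q(\eps)$, with its absolute value, in a complete algebraically closed field $\F$. Let $v$ be the valuation with $v(\eps)=1$, let $\cO$ be the valuation ring, and let $\fm$ be its maximal ideal. The symbol $\equiv$ denotes congruence modulo $\fm$.

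If $f\in\cO[y]$ has a unit coefficient, then it is a unit times a product of factors $y-\xi$ with $\xi\in\cO$ and $1-\xi y$ with $\xi\in\fm$. So its roots in $\cO$ reduce to the roots of $f$ modulo $\fm$, with multiplicities, and
\begin{equation}\label{eq:roots}
v(f(z))=\sum_{\xi\in\cO,\ f(\xi)=0}v(z-\xi)\qquad\text{for }z\in\cO.
\end{equation}

\section{Analysis of a long block}\label{sec:block}

Fix an integer $\ell\ge3$ that is a unit in $\cO$. Choose a primitive $2\ell$-th root of unity $\zeta$, and put $y_0=\zeta+\zeta^{-1}$ and $\D=y_0+\fm$. Reduction is injective on the $2\ell$-th roots of unity, and $[g](y_0)=(\zeta^g-\zeta^{-g})/(\zeta-\zeta^{-1})$. Therefore $[g](y_0)$ is a unit unless $\ell$ divides $g$, and $y_0$ is a simple root of $[\ell]$ modulo $\fm$. For $g_0\le g<\ell$ put
\[
\phi_g=[g-1](y_0)/[g](y_0).
\]
These elements are distinct modulo $\fm$, because $\phi_g-\phi_h$ is the value of $[g-h]/([g][h])$ at $y_0$.

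Let $\cR=\cO[[y-y_0]]$. Its elements are functions on $\D$ satisfying $f(y)-f(y')\in(y-y')\cO$.

A \emph{tail} is a sequence $L=(g_1,\dots,g_D)$ with $g_0\le g_i<\ell$, possibly empty. Let $L^*$ be its reversal, and put
\[
U_L=CA^{g_1-1}\cdots CA^{g_D-1},\quad T_L=U_LC,\quad c_L=\frac{(T_L)_{21}}{(T_L)_{11}},\quad \pi_L=\prod_{i=1}^D[g_i](y_0)^{-2}.
\]

\begin{lemma}\label{lem:tail}
Let $L$ and $M$ be tails, with $L=(g_1,\dots,g_D)$.
\begin{enumerate}
\item The entry $(T_L)_{11}$ is a unit of $\cR$, and $c_L\in\eps\cR$. Modulo $\eps^{2D+2}\cR$, the matrix $T_L/(T_L)_{11}$ equals $(1,c_L)^T(1,-c_{L^*})$.
\item If $D\ge1$, then $c_{LM}=\gamma+\eps^{2D}u\,c_M/(1-\beta c_M)$, where $\gamma,u,\beta\in\cR$ depend only on $L$. On $\D$ we have $u\equiv\pi_L$ and $\beta\equiv\phi_{g_D}$.
\item We have $c_{LM}-c_L\in\eps^{2D+2}\cR$. If $M$ begins with $g$, then $(c_{LM}-c_L)/\eps^{2D+2}\equiv\pi_L\phi_g$ on $\D$.
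\end{enumerate}
\end{lemma}

\begin{proof}
Modulo $\eps$ we have $T_L=\operatorname{diag}(\prod_i[g_i],0)$, and $\det T_L=\eps^{2D+2}$. With $S=\operatorname{diag}(1,-1)$, both $A$ and $C$ satisfy $SX^TS=X$. Thus $T_{L^*}=ST_L^TS$, and (1) follows.

Write $U=U_L$. Since $T_{LM}=UT_M$ and $\det U=\eps^{2D}$,
\[
c_{LM}=\frac{U_{21}+U_{22}c_M}{U_{11}+U_{12}c_M}=\frac{U_{21}}{U_{11}}+\frac{\eps^{2D}c_M}{U_{11}(U_{11}+U_{12}c_M)}.
\]
Modulo $\eps$, the first row of $U$ is $\prod_i[g_i]\cdot(1,-[g_D-1]/[g_D])$. This gives (2).

If $M$ begins with $g$, the first column of $T_M$ is proportional to $C(1,w)^T$ with $w\in\cR$ and $w\equiv\phi_g$ on $\D$. Hence $c_M-c_\emptyset=\eps^2w/(C_{11}(C_{11}+C_{12}w))$. This is (3) for $D=0$, and (2) gives the general case.
\end{proof}

A \emph{window} of depth $D$ is a pair $a=(a^1,a^2)$ of tails of length $D$. It describes the blocks on the two sides of a block of size $\ell$, read outwards. Its $j$th \emph{column} is $a_j=(a^1_j,a^2_j)$, and $a_{\le j}$ consists of its first $j$ columns. Let $\pi^i_j(a)$ be $\pi_L$, where $L$ consists of the first $j-1$ entries of $a^i$. Define
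\[
E_a=(1,-c_{a^1})A^{\ell-1}(1,c_{a^2})^T=[\ell]-[\ell-1](c_{a^1}+c_{a^2})+[\ell-2]c_{a^1}c_{a^2}.
\]
As $E_a-[\ell]\in\eps\cR$, Hensel's lemma gives a unique zero $y(a)\in\D$ of $E_a$, and $v(E_a(y))=v(y-y(a))$ on $\D$. The zero does not change when the two tails are exchanged. Let $\sigma$ be the unit $[\ell-1](y_0)/[\ell]'(y_0)$.

\begin{lemma}\label{lem:digits}
Let $a$ have depth $D$, and let $b$ be a window that extends $a$. Then $y(b)-y(a)\in\eps^{2D+2}\cO$. There are $u_1,u_2\equiv\sigma$, depending only on $a$, such that
\begin{equation}\label{eq:linear}
y(b)-y(a)\in\sum_{i=1}^2u_i\cdot(c_{b^i}-c_{a^i})(y(a))+\eps^{4D+4}\cO.
\end{equation}
In particular, for $1\le j\le D$,
\begin{equation}\label{eq:digit}
\frac{y(a_{\le j})-y(a_{\le j-1})}{\sigma\eps^{2j}}\equiv\pi^1_j(a)\phi_{a^1_j}+\pi^2_j(a)\phi_{a^2_j}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\Delta_i=c_{b^i}-c_{a^i}\in\eps^{2D+2}\cR$. Then
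\[
E_b=E_a-([\ell-1]-[\ell-2]c_{a^2})\Delta_1-([\ell-1]-[\ell-2]c_{a^1})\Delta_2+[\ell-2]\Delta_1\Delta_2.
\]
Evaluating at $y(b)$ proves the first claim. Modulo $\eps^{4D+4}$ we may now replace $E_a(y(b))$ by $E_a'(y(a))(y(b)-y(a))$, evaluate the next two terms at $y(a)$, and drop the last term. This gives \eqref{eq:linear}. Combining it with Lemma \ref{lem:tail}(3) gives \eqref{eq:digit}.
\end{proof}

\begin{example}
In case (E) take $\eps=5$, $\ell=3$ and $y_0=1$, so that $\sigma=1/2$ and $\phi_2=1$. The window with the single column $(2,2)$ describes the path with edge weights $\eps,1,\eps$. Its eigenvalue in $\D$ solves $y^2-y-\eps^2=0$. It equals $1+\eps^2+\cdots$, as \eqref{eq:digit} predicts.
\end{example}

We next compare $y(a)$ with the eigenvalues of a whole weighting. A block of size $\ell$ is an \emph{$\ell$-block}. It is \emph{$r$-isolated} if on each side it is followed by $r$ blocks of size less than $\ell$ and then by a separator, all these sites being distinct. It then has a window of every depth up to $r$.

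Put $H=\lfloor n^{0.1}\rfloor$ and $r_1=\lfloor n^{0.9}\rfloor$. A weighting is \emph{tidy at $\ell$} if the following hold:
\begin{itemize}
\item it has no block of size at least $2\ell$;
\item it has at most $\log n$ blocks of size $\ell$, and all are $r_1$-isolated;
\item the windows $a,a'$ of depth $H$ of any two distinct $\ell$-blocks satisfy $v(y(a)-y(a'))\le2H$.
\end{itemize}

\begin{lemma}\label{lem:eigen}
Let $n$ be large and let $P$ be tidy at $\ell$. The roots of $\chi_P$ in $\D$ can be labeled $y_m$ by the $\ell$-blocks $m$ so that the following holds. If $R\ge H$, and $m$ is $2R$-isolated with window $a$ of depth $R$, then $y_m-y(a)\in\eps^{2R+2}\cO$.
\end{lemma}

\begin{proof}
By \eqref{eq:transfer}, $\chi_P\equiv\prod_i[g_i]$. So $\chi_P$ has exactly $t$ roots in $\D$, where $t\le\log n$ is the number of $\ell$-blocks.

Suppose that $m$ is $r$-isolated, with window $b$ of depth $r$. The product in \eqref{eq:transfer} contains the factor $T_{(b^1)^*}A^{\ell-1}T_{b^2}$. By Lemma \ref{lem:tail}(1), this factor is a multiple of $E_b$ modulo $\eps^{2r+2}$. Since there are at least $2r+2$ separators, we get $v(\chi_P(y(b)))\ge2r+2$.

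Take $r=r_1$. By \eqref{eq:roots}, some root $y_m\in\D$ has $v(y_m-y(b))\ge2r_1/t\ge2H+2$. Hence $y_m-y(b_{\le H})\in\eps^{2H+2}\cO$. By tidiness the $y_m$ are distinct, so they are all the roots in $\D$.

Now take $r=\max(r_1,2R)$. Each root other than $y_m$ contributes at most $2H$ to the sum \eqref{eq:roots} for $z=y(b)$. Thus $v(y_m-y(b))\ge2r-2Ht\ge2R+2$, and Lemma \ref{lem:digits} finishes the proof.
\end{proof}

If $P$ and $Q$ are tidy at $\ell$ and $\chi_P=\chi_Q$, we \emph{match} the $\ell$-blocks of $P$ and $Q$ that label the same root. This is a bijection. By the case $R=H$ of the lemma, two $\ell$-blocks with the same window of depth $H$, up to exchanging tails, are matched.

\section{Recovering a window from its eigenvalue}\label{sec:windows}

Let $\mu$ be the distribution on $\{g_0,\dots,\ell-1\}$ with $\mu(g)$ proportional to $\rho^g$. It satisfies
\[
(1-\rho)\rho^{g-g_0}\le\mu(g)\le\lambda:=1/(1+\rho).
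\]
A random window has independent entries with law $\mu$. For a column $x$, write $\mu(x)$ for its probability and $|x|$ for the sum of its entries.

In this section all windows have depth $R$, and asymptotic notation refers to $\ell,R\to\infty$. Two windows $a,b$ are \emph{close} if $y(a)-y(b)\in\eps^{2R+2}\cO$. By Lemma \ref{lem:digits}, close windows satisfy $y(a_{\le j})-y(b_{\le j})\in\eps^{2j+2}\cO$ for all $j\le R$.

\begin{proposition}\label{prop:windows}
There is a set of \emph{regular} windows, of probability $1-o(1)$ and closed under exchanging tails, with the following properties.
\begin{enumerate}
\item A regular window $b$ is determined by $y(b)$ modulo $\eps^{2R+2}$ together with a \emph{hint}, taken from a fixed set of size $e^{o(R)}$.
\item If $a$ and $b$ are regular and close, then a tail of $a$ and a tail of $b$ have at least $R/100$ consecutive entries in common.
\end{enumerate}
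\end{proposition}

The difficulty is that each digit \eqref{eq:digit} mixes the two tails. We first show that it usually determines both entries.

Let $G<\ell$ be a parameter and put $B=\{g_0,\dots,G\}^2$. Step $j$ of $a$ is \emph{injective} if the map $(g,h)\mapsto\pi_j^1(a)\phi_g+\pi^2_j(a)\phi_h$ is injective on $B$ modulo $\fm$. This depends only on $a_{\le j-1}$, and it implies $\pi^1_j(a)\not\equiv\pi^2_j(a)$. The step is \emph{clear} if it is injective and $a_j\in B$. Given $\theta>0$, call $a$ \emph{balanced} if
\[
\sum_{j\text{ not clear}}(G+|a_j|)\le\theta R\qquad\text{and}\qquad\Big|\sum_{j=1}^R\big(|a_j|-\mathbb E|a_j|\big)\Big|\le\theta R.
\]

\begin{lemma}\label{lem:balanced}
One can choose $G\to\infty$ and $\theta\to0$ so that a random window is balanced with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Let $\omega=[3](y_0)^2/[2](y_0)^2$. The monic polynomials $[3]^{2i}-[2]^{2i}$ with $1\le i\le k$ have finitely many roots modulo $\fm$, and different values of $\ell$ give different residues $y_0$. So we can choose $k\to\infty$, with $k\le R^{1/4}$, such that $1,\omega,\dots,\omega^k$ are distinct modulo $\fm$.

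Let $j>\sqrt R$. With probability $1-o(1)$, at least $k$ of the first $j-1$ entries of $a^1$ lie in $\{2,3\}$. Condition on the positions of the first $k$ such entries, and on all other entries of $a$. Then $\pi^1_j/\pi^2_j$ is a fixed unit times $\omega^{-i}$, where $i$ is binomial with $k$ trials. Hence $\pi^1_j/\pi^2_j$ takes any given residue with probability $o(1)$, uniformly in $j$.

If step $j$ is not injective, then this residue is one of at most $G^4$ values $-(\phi_h-\phi_{h'})/(\phi_g-\phi_{g'})$. The expectation of the first sum in the definition of balanced is therefore at most $R\,(G^5o(1)+O(G\rho^G))$. This is $o(R)$ if $G$ grows slowly enough. Markov's inequality handles this sum, and Chebyshev's inequality handles the second.
\end{proof}

A \emph{hint} is a set $U\subseteq\{1,\dots,R\}$ together with columns $b_j$ for $j\in U$, such that $\sum_{j\in U}|b_j|\le3\theta R$. There are $e^{o(R)}$ hints.

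Fix a hint. The following \emph{decoder} reads $a$ column by column and writes a window $b$. At a step $j\in U$ it writes the prescribed column. At a step $j\notin U$ it requires that step $j$ be injective for both $a$ and $b$, and that $a_j\in B$. It then writes the unique $b_j\in B$ with $y(a_{\le j})-y(b_{\le j})\in\eps^{2j}\fm$. If a requirement fails or there is no such $b_j$, it stops. By \eqref{eq:digit}, the condition on $b_j$ is
\begin{equation}\label{eq:decode}
\gamma_j+\sum_{i=1}^2\pi^i_j(a)\phi_{a^i_j}-\sum_{i=1}^2\pi^i_j(b)\phi_{b^i_j}\in\fm,
\end{equation}
where $\gamma_j$ depends only on earlier columns. So, given the earlier columns, $a_j\mapsto b_j$ is a partially defined injection.

Suppose that $a$ and $b$ are balanced and close. Let $U$ be the set of steps that are not clear for at least one of them. Then $\sum_{j\in U}|a_j|$ and $\sum_{j\in U}|b_j|$ are at most $3\theta R$. With the corresponding hint, the decoder reads $a$ and writes $b$.

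A step $j\notin U$ that is injective for both windows is a \emph{copy step} if $\gamma_j\in\fm$ and $\pi^{\tau(i)}_j(b)\equiv\pi^i_j(a)$ for $i=1,2$, where $\tau$ is a permutation of $\{1,2\}$. This is decided before $a_j$ is read. At a copy step the decoder can only write $b_j=\tau a_j$. The permutation $\tau$ is unique, since $\pi^1_j(a)\not\equiv\pi^2_j(a)$. The weights at step $j+1$ are again matched by $\tau$, so consecutive copy steps have the same $\tau$.

\begin{lemma}\label{lem:copy}
There is $\theta'=o(1)$ such that the following holds for all $a$ outside a set of probability $o(1)$. If $a$ and $b$ are balanced and close, then all but $\theta'R$ steps of the above decoding are copy steps.
\end{lemma}

\begin{proof}
Fix a hint. Consider a step $j\notin U$ that is injective for both windows but is not a copy step, and let $f$ be the partial injection at that step.

We claim that one of the columns $(g_0,g_0)$, $(g_0+1,g_0)$, $(g_0,g_0+1)$ is not sent by $f$ to a column with the same sum. Otherwise $f$ fixes the first column and permutes the other two. Subtracting the three instances of \eqref{eq:decode} then shows that the weights are matched by a permutation and that $\gamma_j\in\fm$, which is a contradiction.

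Put $\mu(f(x))=0$ where $f$ is undefined. Since $\sum_x\mu(f(x))\le1$, the claim gives
\[
\sum_x\sqrt{\mu(x)\mu(f(x))}\le1-\frac12\sum_x\Big(\sqrt{\mu(x)}-\sqrt{\mu(f(x))}\Big)^2\le1-\kappa,
\]
where $\kappa=\frac12\rho(1-\rho)^2(1-\sqrt\rho)^2$.

Let $N$ be the number of steps outside $U$ that are not copy steps. Put $Y=0$ if the decoder stops, and otherwise
\[
Y=(1-\kappa)^{-N}\prod_{j\notin U}\sqrt{\mu(b_j)/\mu(a_j)}.
\]
Each step multiplies $Y$ by a factor of conditional expectation at most $1$. Hence $\mathbb EY\le1$.

If $a$ and $b$ are balanced and close and the hint is the one above, then $\sum_{j\notin U}(|b_j|-|a_j|)\le5\theta R$. So $Y\ge e^{\kappa N-o(R)}$. By Markov's inequality and a union bound over the hints, $N>\theta'R/2$ occurs with probability at most $e^{-\kappa\theta'R/2+o(R)}$. This tends to $0$ if $\theta'\to0$ slowly enough, and we may also assume $|U|\le\theta'R/2$.
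\end{proof}

The last ingredient shows that two windows which have just disagreed are unlikely to agree for long while their eigenvalues stay close.

\begin{lemma}\label{lem:run}
Let $a,b$ be windows of depth $D$ with $a_D\ne b_D$, and let $x$ be a random window of depth $k\le D$. Then
\[
\PP\big(y(ax)-y(bx)\in\eps^{2D+2k}\cO\big)\le2\lambda^{k/2-1}.
\]
\end{lemma}

\begin{proof}
We may assume that $a^1_D\ne b^1_D$. We may also assume that $y(a)-y(b)\in\eps^{2D}\cO$, since otherwise the event is empty. Condition on $x^2$ and put $z=c_{x^1}(y(a))$. Then $c_{x^1}(y(b))\in z+\eps^{2D}\cO$. By \eqref{eq:linear} and Lemma \ref{lem:tail}(2), the event implies
\[
\frac{uz}{1-\beta z}-\frac{u'z}{1-\beta'z}-\gamma\in\eps^{2k}\cO.
\]
Here $u,u'$ are units, $\beta,\beta'\in\cO$ satisfy $\beta\not\equiv\beta'$, and none of $u,u',\beta,\beta',\gamma$ depends on $x^1$. There is no solution unless $\gamma\in\cO$.

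Clearing denominators gives a polynomial in $z$ with coefficients
\[
-\gamma,\qquad u-u'+\gamma(\beta+\beta'),\qquad u'\beta-u\beta'-\gamma\beta\beta'.
\]
They cannot all lie in $\fm$. By \eqref{eq:roots}, $z$ lies in one of at most two fixed cosets of $\eps^k\cO$.

By Lemma \ref{lem:tail}(3), two tails that first differ at position $j$ give values of $z$ whose difference has valuation $2j$. So each coset determines all entries of $x^1$ at positions $j<k/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:windows}]
Regular windows will be balanced. For (1), the hint lists the steps of $b$ that are not clear, with their columns. The other columns are found successively from \eqref{eq:digit}.

Call a balanced window $a$ \emph{bad} if it is close to a balanced window $b$ for which the conclusion of (2) fails. It remains to show that bad windows have probability $o(1)$, for we can then take the remaining balanced windows as regular.

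Let $a$ be bad and outside the exceptional set of Lemma \ref{lem:copy}. The copy steps in $[R/2,R]$ form $o(R)$ intervals of total length $(1/2-o(1))R$. One permutation $\tau$ accounts for at least half of this length. Extend the intervals belonging to $\tau$ to maximal intervals on which $b_j=\tau a_j$.

We obtain $o(R)$ disjoint intervals $(D_i,D_i+k_i]$ with $\sum_ik_i\ge R/5$. Since $a$ is bad, $k_i<R/100$, and so $D_i\ge R/3\ge k_i$. By maximality $b_{D_i}\ne\tau a_{D_i}$.

Now fix the hint, $\tau$ and the intervals. There are $e^{o(R)}$ choices. The decoder makes $b_{\le D_i}$ a function of $a_{\le D_i}$. We apply Lemma \ref{lem:run} to the intervals in order, after exchanging the tails of $b$ if $\tau$ is not the identity. The probability that $a$ is bad with these data is at most
\[
\prod_i2\lambda^{k_i/2-1}\le\lambda^{R/10}e^{o(R)}.
\]
A union bound completes the proof.
\end{proof}

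\section{Proofs of the main theorems}\label{sec:proofs}

\subsection{Weightings that share a long subpath}

The next lemma is a quantitative instance of escape from subvarieties, a technique from the study of linear groups \cite{EMO}. We give a direct proof.

\begin{lemma}\label{lem:escape}
Let $W$ be a product of $N$ independent matrices, each equal to $A$ with probability $\rho$ and otherwise to $C$ in case (V), or to $AC$ in case (E). There is $c>0$, depending only on $\rho$, such that $\PP(\tr(WZ)=0)\le e^{-cN}$ for all large $N$ and all nonzero $2\times2$ matrices $Z$ over $\F(y)$.
\end{lemma}

\begin{proof}
Let $\Omega$ be an algebraic closure of $\F(y)$. Extend the absolute value to $\Omega$ so that the residue of $y$ is transcendental. We first show that, for any points $\xi,\xi'$ of the projective line over $\Omega$,
\begin{equation}\label{eq:point}
\PP(W\xi=\xi')\le\eta_N:=(N+1)^3\max(\rho,1-\rho)^N.
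\end{equation}
Write $W=B_{g_1}\cdots B_{g_k}A^j$, where $B_g=A^{g-1}C$. Put $z_k=A^j\xi$ and $z_{i-1}=B_{g_i}z_i$, so that $z_0=\xi'$. The points $A^ge_2$ with $g\in\mathbb Z$ have distinct reductions, and $Ae_2=e_1$ as points.

If $z_i\not\equiv e_2$, then $z_{i-1}\equiv A^{g_i}e_2\not\equiv e_2$, so $z_{i-1}$ determines $g_i$. If $z_{i-1}\equiv e_2$, then $Cz_i\equiv A^{1-g_i}e_2$, so $z_i$ determines $g_i$. Let $h$ be the last index with $z_h\not\equiv e_2$, or $h=0$ if there is none. Given $k,j,h$, the point $\xi'$ determines $g_1,\dots,g_h$, the point $\xi$ determines $g_k,\dots,g_{h+2}$, and $N$ determines the remaining size. This proves \eqref{eq:point}.

Let $p_d(N)$ be the supremum of $\PP(W\in V)$ over subspaces $V\subset M_2(\Omega)$ of dimension at most $d$. It is nonincreasing in $N$, and $p_0=0$.

Let $1\le\dim V=d\le3$. Since $V$ is not a two-sided ideal, one of the algebras $\{X:XV\subseteq V\}$ and $\{X:VX\subseteq V\}$ is proper. By Burnside's theorem it has an invariant line $\xi$. Suppose it is the first, and let $U,U',W$ be independent products of length $N$. The Cauchy--Schwarz inequality gives
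\[
\PP(UW\in V)^2\le\PP(W\in U^{-1}V\cap U'^{-1}V)\le p_{d-1}(N)+\PP(U^{-1}V=U'^{-1}V).
\]
The last event implies $U'(U^{-1}\xi)=\xi$, so it has probability at most $\eta_N$. For the second algebra we use $WU$ instead, and the last event implies $U'\xi=U\xi$.

Hence $p_d(2N)^2\le p_{d-1}(N)+\eta_N$. Three applications show that $p_3$ decays exponentially.
\end{proof}

\begin{corollary}\label{cor:escape}
Fix a subpath $X$ with $N$ sites, and the weights of $P$ outside $X$. Let $Q$ be obtained by placing a copy of $X$ in a fixed position of the same graph, with fixed weights elsewhere. If the sites of $X$ are weighted at random and $N$ is large, then the probability that $P$ and $Q$ have the same eigenvalues but are not isomorphic is at most $e^{-cN}$.
\end{corollary}

\begin{proof}
After reflecting $Q$ we may assume that the copy has the same orientation. We may also assume that $P$ and $Q$ have equally many separators outside $X$. The factors of \eqref{eq:transfer} that belong to $X$ multiply to $W$ in case (V) and to $WA$ in case (E).

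Let $Z_P$ be the product of the other factors, read cyclically from the right end of $X$, with $e_1e_1^T$ inserted between the two ends in the case of a path. Define $Z_Q$ likewise. If $Z_P\ne Z_Q$, then Lemma \ref{lem:escape} applies to $\chi_P-\chi_Q$.

The ratios $(Z_P)_{21}/(Z_P)_{11}$ and $-(Z_P)_{12}/(Z_P)_{11}$ are the finite continued fractions
\[
f_0^2\big/\big(y-k_1-f_1^2/(y-k_2-\cdots)\big)
\]
formed from the edge weights $f_i$ and vertex weights $k_i$ met on leaving $X$ to the right and to the left. Expansion at $y=\infty$ recovers $f_0^2,k_1,f_1^2,\dots$ in turn. Since $\eps^2\ne1$, the equality $Z_P=Z_Q$ makes $P$ and $Q$ isomorphic.
\end{proof}

\subsection{Two colors}\label{subsec:two}

Fix a large constant $w$ and a small constant $\alpha>0$. Constants implied by $O(\cdot)$ depend only on $\rho$, while $o(\cdot)$ refers to $n\to\infty$ with $w,\alpha$ fixed.

Let $\ell_0$ be the largest integer that is a unit in $\cO$ and satisfies $n\rho^{\ell_0}\ge w$. One of any two consecutive integers is a unit, so $n\rho^{\ell_0}=O(w)$. Let $\Lambda$ consist of the $J=\lceil\alpha^{-3/2}\rceil$ largest integers below $\ell_0$ that are units. Put
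\[
R_{\ell_0}=\lfloor n/w^3\rfloor,\qquad R_\ell=\lfloor\alpha\rho^{-\ell}\rfloor\quad(\ell\in\Lambda).
\]
Each of these is at least a constant multiple of $n$, and $\sum_{\ell\in\Lambda}R_\ell=O(\alpha n)$.

From now on an $\ell$-block is \emph{isolated} if it is $2R_\ell$-isolated, and its window is the one of depth $R_\ell$. For $\ell\in\Lambda$, its \emph{core} consists of the block and the $R_\ell$ nearest sites on each side. The window of an isolated block determines the weights in its core. A weighting is \emph{typical} if the following hold.
\begin{enumerate}
\item[(T1)] For each $\ell\in\Lambda\cup\{\ell_0\}$ it is tidy at $\ell$, and all its isolated $\ell$-blocks have regular windows.
\item[(T2)] It has an $\ell_0$-block, and all its $\ell_0$-blocks are isolated.
\item[(T3)] At most $\alpha^{1/4}n$ sites lie in no core, and $\sum_{\ell\in\Lambda}R_\ell N_\ell\le\alpha^{1/4}n$, where $N_\ell$ is the number of $\ell$-blocks that are not isolated.
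\end{enumerate}
These conditions are invariant under the symmetries of the graph.

\begin{lemma}\label{lem:typical}
A random weighting is typical with probability $1-O(1/w+\alpha^{1/4})-o(1)$.
\end{lemma}

\begin{proof}
An $\ell$-block between two separators occurs at a given position with probability $(1-\rho)^2\rho^{\ell-g_0}$. For the sizes considered, two such events are independent or disjoint unless the blocks share exactly one separator. Those pairs contribute $o(1)$ to any variance. So a sum $Z$ of indicators of these events, with mean bounded below, satisfies $\PP(Z=0)\le1/\mathbb EZ+o(1)$.

It follows that an $\ell_0$-block exists with probability $1-O(1/w)-o(1)$. It also follows that a given site lies in no core with probability $O(1/(\alpha J))+o(1)=O(\alpha^{1/2})+o(1)$.

Given an $\ell$-block, one of the next $r$ blocks on either side has size at least $\ell$ with probability $O(r\rho^\ell)$. These blocks occupy $O(r)$ sites in expectation. So they reach an end of the path, or meet around the cycle, with probability $O(r/n)$ on average over the position. As $1/n\le\rho^\ell$, the expected number of $\ell$-blocks that are not $r$-isolated is $O(nr\rho^{2\ell})+o(1)$.

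This number is $O(1/w)+o(1)$ for $\ell=\ell_0$ and $r=2R_{\ell_0}$, which gives (T2). The same estimate gives $\mathbb E\sum_{\ell\in\Lambda}R_\ell N_\ell=O(\alpha^{1/2}n)+o(n)$. Markov's inequality now gives (T3).

For (T1), the expected number of $\ell$-blocks is bounded. The expected number that are not $r_1$-isolated is $o(1)$, and so is the expected number of blocks of size at least $2\ell$. Next fix the positions of two $\ell$-blocks with disjoint windows of depth $H$, and fix three of the four tails. By \eqref{eq:digit}, at most one value of the fourth tail violates the last condition of tidiness. So that condition fails with probability at most $n^2(1-\rho)^H+o(1)$.

Finally, $\mu(g)\ge(1-\rho)\rho^{g-g_0}$. Hence Proposition \ref{prop:windows} shows that the expected number of isolated blocks with an irregular window is $o(1)$.
\end{proof}

\begin{proposition}\label{prop:pairs}
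For each $w$ and all sufficiently small $\alpha$, the probability that $P$ is typical and has the same eigenvalues as a non-isomorphic typical weighting $Q$ is $o(1)$.
\end{proposition}

\begin{proof}
Let $P,Q$ be such a pair. By Lemma \ref{lem:eigen}, matched isolated blocks have close windows. By (T1), (T2) and Proposition \ref{prop:windows}(2), the weightings $P$ and $Q$ share a subpath $X$ with $N=\lfloor R_{\ell_0}/200\rfloor$ sites, possibly reflected. We describe the rest of $Q$ in terms of the rest of $P$.

Let $m'$ be an $\ell$-block of $Q$ with $\ell\in\Lambda$, and let $m$ be its match in $P$. Here we regard a window as a set of sites, including the central block and the bounding separators. There are four cases.
\begin{enumerate}
\item One of $m,m'$ is not isolated. By (T3) for $P$ and $Q$, the cores of all such $m'$ contain $O(\alpha^{1/4}n)$ sites.
\item Both are isolated, and the window of $m$ meets both $X$ and its complement. Windows of isolated $\ell$-blocks overlap in at most a separator, so this happens at most four times for each $\ell$. These cores contain $O(\alpha n)$ sites.
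\item Both are isolated, and the window of $m$ lies in $X$. The corresponding block in the copy of $X$ has the same window, so it is $m'$. The core of $m'$ then lies in the copy of $X$.
\item Both are isolated, and the window of $m$ avoids $X$. By Proposition \ref{prop:windows}(1), the core of $m'$ is determined by the window of $m$ and a hint.
\end{enumerate}

Record the positions and relative orientation of $X$ in $P$ and $Q$. Record the position, size, match and case of every $m'$, and the hints in case (4). Finally, record the weights of $Q$ at the sites that lie in no core, or in a core of case (1) or (2).

There are at most $J\log n$ blocks $m'$, and the depths of the windows in case (4) add up to at most $Jn$. So the number of possible records is at most $\exp(O(\alpha^{1/4}n)+o(n))$.

A record, together with the weights of $P$ outside $X$, determines the weights of $Q$ outside the copy of $X$. By Corollary \ref{cor:escape}, the probability in question is at most
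\[
\exp\big(O(\alpha^{1/4}n)+o(n)-cn/(200w^3)\big).
\]
This tends to $0$ when $\alpha$ is small in terms of $w$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spectrum}]
It remains to deal with partners that are not typical. Let $\mathcal T$ be the set of typical weightings that have no non-isomorphic typical partner with the same eigenvalues. For each isomorphism class in $\mathcal T$ that is not determined by its eigenvalues, choose a partner $Q$. It is not typical. Different classes in $\mathcal T$ have different eigenvalues, so they receive non-isomorphic partners.

Weightings with the same eigenvalues have the same probability. If $Q$ has no nontrivial symmetry, its class is therefore at least as probable as the class it was chosen for. In any case it is at least $1/2n$ times as probable.

A nontrivial symmetry $\gamma$ of the graph gives at least $(n-3)/3$ disjoint pairs of distinct sites $\{i,\gamma i\}$. So weightings with a nontrivial symmetry have exponentially small probability. Hence
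\[
\PP(P\text{ is not determined})\le\PP(P\notin\mathcal T)+\PP(P\text{ is not typical})+o(1).
\]
By Lemma \ref{lem:typical} and Proposition \ref{prop:pairs}, this is $O(1/w+\alpha^{1/4})+o(1)$. Let $n\to\infty$, then $\alpha\to0$, then $w\to\infty$.
\end{proof}

\subsection{Any number of colors}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Discard the colors of probability zero, and suppose that $\det K_\ch=\det K_\cg$. Setting all vertex colors to $y$ and all edge colors to $-1$ shows that the underlying graphs have the same adjacency spectrum. Paths and cycles are determined by their adjacency spectra \cite{vDH}, so we may identify the two graphs. The polynomials $\tr K$ and $\tr K^2$ show that $\ch$ uses the same colors as $\cg$.

Let $c$ be a color in a palette with at least two colors. If $c$ is a vertex color, specialize it to $y+1/3$, the other vertex colors to $y$, and all edge colors to $-1$. If $c$ is an edge color, specialize it to $-3$, the other edge colors to $-1$, and all vertex colors to $y$. Apply Theorem \ref{thm:spectrum} with $\eps=3$. With probability $1-o(1)$, for every $\ch$ and every $c$, the sites of color $c$ in $\ch$ are the image of those in $\cg$ under a symmetry $\gamma_c$.

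Suppose that $c,c'$ lie in the same palette and $\gamma=\gamma_c^{-1}\gamma_{c'}$ is not the identity. Since color classes of $\ch$ are disjoint, $\cg$ has no site $i$ of color $c'$ such that $\gamma i$ has color $c$. For each $\gamma$ this has exponentially small probability.

So we may assume that $\ch$ has the same vertex coloring as $\cg$, and that its edge coloring is the image of that of $\cg$ under a symmetry $\gamma$. If one palette has a single color, we are done. Otherwise we must exclude $\gamma\ne\mathrm{id}$.

Fix a vertex color and an edge color. Let $x$ and $f$ be their indicator functions on $\cg$, with vertices indexed by integers and edges by half-integers. Put $h=f-\gamma f$. The functions $x$ and $h$ are independent.

\emph{Paths.} The polynomial $\tr K^3$ counts the incident pairs of a vertex and an edge of the two colors. Hence
\[
\sum_ix(i)\big(h(i-\tfrac12)+h(i+\tfrac12)\big)=0.
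\]
For even $i<n/3$ the coefficients are independent, and each is nonzero with probability bounded below. So with probability $1-o(1)$, a positive proportion of all coefficients have one common nonzero value. The equation then prescribes the value of a binomial variable, which has probability $O(n^{-1/2})$.

\emph{Cycles.} Let $\mathbf A$ be the adjacency matrix, and let $F$ be the adjacency matrix of the edges of the chosen color. The coefficient of $st$ in $\tr(\mathbf A+s\operatorname{diag}(x)+tF)^m$ is determined by $\det K$. It equals $\sum_dw_m(d)n_d$. Here $n_d$ counts the pairs of a vertex and an edge of the two colors, with the vertex at distance $d$ from the nearer end of the edge. The number $w_m(d)$ counts closed walks of length $m$ with one loop, at that vertex, and one marked traversal of that edge.

The least $m$ with $w_m(d)>0$ is $1+\min(2d+2,n)$, which increases strictly with $d$. So all $n_d$ are determined by $\det K$. Put $\zeta=e^{2\pi\sqrt{-1}/n}$ and $\hat x=\sum_ix(i)\zeta^i$, and define $\hat f,\hat h$ likewise. Then $\operatorname{Re}(\hat x\overline{\hat f})$ is a linear combination of the $n_d$, and we conclude that $\operatorname{Re}(\hat x\overline{\hat h})=0$.

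If $\hat h\ne0$, then $\hat x$ lies on a real line through $0$ that is determined by $f$. If $\hat h=0$, then $\hat f$ lies on a fixed real line, because $\gamma$ acts on $\hat f$ by a nontrivial rotation or by a reflection.

Such a line meets $\mathbb Q(\zeta)$ in a rational subspace of dimension at most $\varphi(n)/2$, where $\varphi$ is Euler's function. So $\varphi(n)/2$ of the powers $\zeta^i$ are linearly independent modulo this subspace. Conditioning on the other coefficients shows that a sum of the $\zeta^i$ with independent Bernoulli coefficients lies on the line with probability at most $e^{-c'\varphi(n)}$, for some $c'>0$. A union bound over the $2n$ symmetries completes the proof.
\end{proof}

\subsection{An application to linear binomials}

Let $P$ and $Q$ be colored paths on $m\ge3$ vertices. Join them into the $2m$-cycle $PQ$, with $P$ on the vertices $1,\dots,m$, and give all edges of this cycle one color. Write $\sigma_{ij}$ for the entries of $K_{PQ}^{-1}$.

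\begin{corollary}
Let the vertex colors of $P$ be independent, with a fixed distribution on finitely many colors that is not concentrated on one color. With probability tending to $1$ as $m\to\infty$, the paths $Q$ for which $\sigma_{1,m}=\sigma_{m+1,2m}$ holds identically are exactly the $2m$ cyclic shifts of $P$ and of its reflection. Only for two of them does the relation come from a symmetry of $PQ$.
\end{corollary}

\begin{proof}
Write the edge color as $-e$, and let $P^\circ$ be $P$ without its end vertices. Expanding the cofactor over the two arcs between $1$ and $m$, as in \cite[Theorem 1]{JW}, gives
\[
\det(K_{PQ})\,\sigma_{1,m}=e^{m-1}\det K_Q+e^{m+1}\det K_{P^\circ}.
\]
The same holds for $\sigma_{m+1,2m}$ with $P$ and $Q$ exchanged. So the relation holds if and only if
\[
\det K_P-e^2\det K_{P^\circ}=\det K_Q-e^2\det K_{Q^\circ}.
\]
Up to the common term $-2e^m$, the two sides are the determinants of the $m$-cycles obtained by closing up $P$ and $Q$. Theorem \ref{thm:main} gives the first claim, and the $2m$ paths are distinct with probability tending to $1$. A symmetry taking $\{1,m\}$ to $\{m+1,2m\}$ maps $P$ onto $Q$, so $Q$ is $P$ or its reflection.
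\end{proof}

\section{Discussion and open problems}\label{sec:open}

Our proof gives no useful rate of convergence, and it does not classify the exceptional colorings. Proposition \ref{prop:interleave} with $k=2$ shows that there are exponentially many exceptional paths when $3$ divides $n+1$, so the word ``almost'' cannot be dropped.

\begin{problem}
Is the probability of failure in Theorem \ref{thm:main} exponentially small? For fixed palettes, is the number of colored paths or cycles with a given determinant always bounded by a polynomial in $n$?
\end{problem}

Theorem \ref{thm:spectrum} needs a place at which the separators interact weakly. There is no such place when the vertex weights are $0$ and $1$.

\begin{problem}
Is almost every path with loops, that is, with vertex weights in $\{0,1\}$ and edge weights $1$, determined by its spectrum among such paths?
\end{problem}

\begin{thebibliography}{99}

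\bibitem{A+} J.~Acharya, H.~Das, O.~Milenkovic, A.~Orlitsky and S.~Pan, \emph{String reconstruction from substring compositions}, SIAM J. Discrete Math. 29 (2015), 1340--1371.

\bibitem{BTW} L.~J. Billera, H.~Thomas and S.~van Willigenburg, \emph{Decomposable compositions, symmetric quasisymmetric functions and equality of ribbon Schur functions}, Adv. Math. 204 (2006), 204--240.

\bibitem{BL} J.~Bochi and P.~Laskawiec, \emph{Spectrum maximizing products are not generically unique}, arXiv:2301.12574.

\bibitem{vDH} E.~R. van Dam and W.~H. Haemers, \emph{Which graphs are determined by their spectrum?}, Linear Algebra Appl. 373 (2003), 241--272.

\bibitem{DM} I.~Davies and O.~Marigliano, \emph{Coloured graphical models and their symmetries}, Le Matematiche 76 (2021); arXiv:2012.01905.

\bibitem{EMO} A.~Eskin, S.~Mozes and H.~Oh, \emph{On uniform exponential growth for linear groups}, Invent. Math. 160 (2005), 1--30.

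\bibitem{GM} H.~G\"obel and P.~Misra, \emph{Linear relations of colored Gaussian cycles}, arXiv:2506.23936.

\bibitem{Hoch} H.~Hochstadt, \emph{On the construction of a Jacobi matrix from spectral data}, Linear Algebra Appl. 8 (1974), 435--446.

\bibitem{HL} S.~H{\o}jsgaard and S.~L. Lauritzen, \emph{Graphical Gaussian models with edge and vertex symmetries}, J. R. Stat. Soc. Ser. B 70 (2008), 1005--1027.

\bibitem{Ho} R.~D. Horowitz, \emph{Characters of free groups represented in the two-dimensional special linear group}, Comm. Pure Appl. Math. 25 (1972), 635--649.

\bibitem{JW} B.~Jones and M.~West, \emph{Covariance decomposition in undirected Gaussian graphical models}, Biometrika 92 (2005), 779--786.

\bibitem{Sch} A.~J. Schwenk, \emph{Almost all trees are cospectral}, in: New Directions in the Theory of Graphs, Academic Press, 1973, 275--307.

\bibitem{SU} B.~Sturmfels and C.~Uhler, \emph{Multivariate Gaussians, semidefinite matrix completion, and convex algebraic geometry}, Ann. Inst. Statist. Math. 62 (2010), 603--638.

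\end{thebibliography}

\end{document}
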